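# On the shape of unobserved confounding: a line-segment dichotomy for counterfactual inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Shah, Dwivedi, Shah and Wornell model each unit of an observational study as one draw from a pairwise exponential family on $[-1,1]^p$. The interaction matrix is shared, and a unit-specific external field carries the unobserved confounding. We ask which shapes of confounding allow the treatment effect to be learned from polynomially many units.

Let the fields of the $q$ outcomes lie in an unknown, well-conditioned affine image of a compact semialgebraic set $\Gamma\subset\mathbb R^k$, and let all other fields be bounded but otherwise arbitrary. If $\Gamma$ contains no line segment, then $\mathrm{poly}(p/\varepsilon)$ units give the treatment effect to accuracy $\varepsilon$, and $\mathrm{poly}(p)$ units give each unit's outcome field with mean squared error $O(k/q)$. If $\Gamma$ contains a segment, then $\exp(\Omega(q/\varepsilon))$ units are necessary for the treatment effect. The latter bound contradicts the metric entropy guarantee stated in the original work.

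The upper bound rests on a new fact about cumulants. Finitely many cumulants of order at least three determine the covariance of every bounded random vector in a semialgebraic set if and only if the set contains no segment.

## 1 Introduction

A platform keeps a single history for each of its $n$ users: covariates $v$, the recommendations $a$ that were shown, and the engagement $y$ that followed. It wants to know how each user would have responded to other recommendations. A hidden trait $z$, such as free time, may drive both $a$ and $y$. Shah, Dwivedi, Shah and Wornell (2022), henceforth SDSW, handle this by giving $x=(v,a,y)\in[-1,1]^p$ the density

$$f_{\theta,\Theta}(x)\propto\exp\big(\theta^\top x+x^\top\Theta x\big).\tag{1}$$

The matrix $\Theta$ is shared, and its block $\Theta_{ya}$ is the effect of treatments on outcomes. The field $\theta=\theta(z)$ varies across units.

Every unit brings a new field and only one sample, so the set of possible fields must be restricted. SDSW measure this set by its metric entropy. We ask:

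> *Which sets of fields allow the treatment effect to be learned from polynomially many units?*

Size turns out to be the wrong measure. One scalar confounder acting linearly already forces exponentially many units. If the same confounder acts on the outcomes through $(z,z^2)$, polynomially many suffice. The first set of fields contains a line segment, and we prove that among semialgebraic sets this is the only obstruction.

**Summary of contributions.**

1. Without segments, we learn the treatment effect, the unit-level fields and the counterfactual means from polynomially many units (Theorems 1 and 2). The loadings and the law of the confounder are unknown. Treatment fields may depend on it in any bounded way.
2. With a segment, every estimator needs exponentially many units (Theorem 3). In particular, Corollary 1(a) of SDSW does not hold as stated.
3. We characterize the semialgebraic sets on which finitely many higher cumulants determine the covariance (Theorem 4).
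4. We show that the polynomial exponent must depend on the set, that semialgebraicity cannot be dropped, and that the cumulant criterion cannot be applied one direction at a time (Section 5).

**Outline.** Section 2 reviews earlier work. Section 3 gives the model and the estimator, and Section 4 states the results. Section 5 examines extensions, Section 6 sketches the main proof, and Section 7 lists limitations. Full proofs are in the appendices.

**Notation.** $Y\subset[p]$ indexes the outcomes, $q=|Y|$, and $p_a$ is the number of treatments. For a matrix, $M_t$ is row $t$, $\|M\|_\infty=\max_t\|M_t\|_1$, and $\|M\|_{\rm op}$ is the spectral norm. For $u,w\in\mathbb R^q$, $\mathrm{MSE}(u,w)=\|u-w\|_2^2/q$. A set is *semialgebraic* if it is a finite union of sets defined by finitely many polynomial equations and inequalities. A *segment* has positive length.

## 2 Background and related work

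**Exponential families with unit-specific fields.** Estimating $\Theta$ is an incidental parameter problem (Neyman and Scott, 1948). Two recent papers develop the approach of SDSW. Sood and Shah (2026) treat fields with two values, whose label sequence belongs to a known class of subexponential size. This excludes i.i.d. labels. Paschalidis, Daskalakis and Shah (2026) treat low-rank fields in an Ising model. They assume an interaction matrix known up to scale, and a condition that separates the treatment pattern from the fields. We allow i.i.d. continuous confounders and a fully unknown matrix, and we obtain a necessary and sufficient condition.

**Unknown Gaussian components.** Our problem is related to estimating the covariance of Gaussian noise added to a constrained signal. For signals with boundedly many atoms, finitely many moments suffice (Lindsay, 1989; Wu and Yang, 2020). For signals in an interval, the rate is logarithmic (Kotekal, 2024). González-Sanz et al. (2025) study signals on algebraic sets when the covariance is known. Theorem 4 decides, for every semialgebraic constraint, whether finitely many moments suffice.

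The closest earlier method is that of Belkin and Sinha (2010). They use Hilbert's basis theorem to show that finitely many moments identify a finite-dimensional polynomial family. We borrow that idea. Our families are infinite-dimensional, and the conclusion can fail for them.

**Nonlinearity and identification.** Linear Gaussian confounding is known to be unidentifiable (Reiersøl, 1950; D'Amour, 2019), and nonlinearity is known to help (Janzing et al., 2009; Schennach and Hu, 2013). We are not aware of an earlier characterization of when polynomial rates hold uniformly over the law of the confounder.

## 3 Problem formulation and algorithm

### 3.1 Model and modeling constraints

The pairs $(\theta^{(i)},x^{(i)})$, $i\in[n]$, are i.i.d. The law of $\theta^{(i)}$ is unknown, and $x^{(i)}$ has conditional density $f_{\theta^{(i)},\Theta^\star}$. We observe only the $x^{(i)}$.

As in SDSW, the counterfactual mean $\mu^{(i)}(\tilde a)$ under treatment $\tilde a\in[-1,1]^{p_a}$ is the mean of the density on $[-1,1]^q$ proportional to

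$$\exp\Big(\big(\theta_y^{(i)}+2\Theta^\star_{yv}v^{(i)}+2\Theta^\star_{ya}\tilde a\big)^\top y+y^\top\Theta^\star_{yy}y\Big).\tag{2}$$

It depends only on $v^{(i)}$, the outcome field $\theta_y^{(i)}$ and the rows $\Theta^\star_t$, $t\in Y$.

Fix $\alpha,\beta>0$, a nonempty compact semialgebraic set $\Gamma\subset\{\psi\in\mathbb R^k:\|\psi\|_2\le\alpha/2\}$, and $\kappa\in(0,1/(2k)]$. Put $H=\alpha+2\beta$. Constants $C$ depend only on $(\alpha,\beta)$, and constants $c$ only on $(\Gamma,\alpha,\beta,\kappa)$. Both may change between appearances.

**Assumption 1 (Bounded parameters).** $\Theta^\star$ is symmetric, $\|\Theta^\star\|_\infty\le\beta$, and $\|\theta^{(i)}\|_\infty\le\alpha$.

**Assumption 2 (Shape of the confounding).** Almost surely $\theta_y^{(i)}\in\phi+B\Gamma$, for unknown $\phi\in\mathbb R^q$ and $B\in\mathbb R^{q\times k}$ satisfying

$$\|\phi\|_\infty\le\alpha/2,\qquad\max_t\|B_t\|_2\le1,\qquad B^\top B\succeq\kappa qI.$$

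Thus $\Gamma$ is the range of a vector of features of the confounder, and $B$ holds their loadings. In the examples, $z$ ranges over a box.

**Example 1 (No segment).** Any finite set; the ranges of $(z,z^2)$, of $(\cos z,\sin z)$, of $(z,\|z\|_2^2)$, and of the saddle $(z_1,z_2,z_1^4-z_2^4+z_1z_2)$.

**Example 2 (Segments).** The range of $z$ itself, which is the linear model of SDSW; the ranges of $(z,|z|)$ and of $(z_1,z_2,z_1z_2)$.

### 3.2 The estimator

**Step 1: shared rows.** Let $\Omega$ be the set of triples $\omega=(\Theta,\phi,B)$ allowed by the two assumptions. Let $\mathcal F_\omega$ be the convex set of mixtures of $f_{\theta,\Theta}$ over $\theta\in[-\alpha,\alpha]^{p-q}\times(\phi+B\Gamma)$. Let $\Delta(\omega,\omega')$ be the infimum of the total variation distance between members of $\mathcal F_\omega$ and $\mathcal F_{\omega'}$.

As in the testing theory of Le Cam (1973), the Hahn–Banach theorem gives a measurable $g_{\omega\omega'}:[-1,1]^p\to[0,1]$ with

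$$\int g_{\omega\omega'}\,(f-f')\ge\Delta(\omega,\omega')\qquad\text{for all }f\in\mathcal F_\omega,\ f'\in\mathcal F_{\omega'}.\tag{3}$$

Let $\Omega_0\subset\Omega$ be a maximal $1/(np^2)$-separated set in the entrywise maximum norm. Let $\widehat\omega=(\widehat\Theta,\widehat\phi,\widehat B)$ minimize over $\Omega_0$ the loss

$$\mathcal L(\omega)=\inf_{f\in\mathcal F_\omega}\ \max_{\omega',\omega''\in\Omega_0}\Big|\frac1n\sum_ig_{\omega'\omega''}(x^{(i)})-\int g_{\omega'\omega''}f\Big|.$$

**Step 2: span of the fields.** To treat unit $i$, run Step 1 on the other units. Put $r=e^{-2H}/(2q)$. Let $\chi:[-1,1]\to[0,1]$ be smooth, vanish near $\pm1$, equal $1$ on $[-1+r,1-r]$, and satisfy $|\chi'|\le Cq$ and $|\chi''|\le Cq^2$.

Put $g(x)=\prod_{t\in Y}\chi(x_t)$ and $\widehat D_t=\partial_t+2(\widehat\Theta x)_t$. Define the symmetric matrix

$$\widehat M_{st}=\frac1{n-1}\sum_{j\ne i}(\widehat D_s\widehat D_tg)(x^{(j)}),\qquad s,t\in Y.$$

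Let $\Pi$ project onto the eigenvectors of its $\min(k+1,q)$ largest eigenvalues, and put $\Pi^\perp=I-\Pi$.

**Step 3: unit-level field.** Let $\widehat\theta^{(i)}_y$ minimize over $\vartheta\in[-\alpha,\alpha]^q$ the penalized pseudo-likelihood

$$\ell(\vartheta)+q\|\Pi^\perp\vartheta\|_2^2,\qquad\ell(\vartheta)=-\sum_{t\in Y}\log f\big(x_t^{(i)}\mid x_{-t}^{(i)};\vartheta_t,\widehat\Theta_t\big).$$

Substituting $\widehat\theta_y^{(i)}$ and $\widehat\Theta$ in (2) gives the causal estimate $\widehat\mu^{(i)}$.

## 4 Main results

### 4.1 Guarantee on the parameter estimates

**Theorem 1 (Parameters).** *Suppose Assumptions 1 and 2 hold and $\Gamma$ contains no segment.*

*(a) For $\varepsilon,\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\max_{t\in Y}\|\widehat\Theta_t-\Theta_t^\star\|_1\le\varepsilon\qquad\text{when }n\ge(2p/\varepsilon)^c\log(2/\delta).$$

*(b) For every unit $i$,*

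$$\mathbb E\,\mathrm{MSE}\big(\widehat\theta_y^{(i)},\theta_y^{(i)}\big)\le Ck/q\qquad\text{when }n\ge(2p)^c.$$

Taking $Y=[p]$ recovers the whole matrix. The theorem needs no weak dependence, no $\ell_0$ sparsity, and no condition on the law of the confounder within $\Gamma$.

### 4.2 Guarantee on the outcome estimates

Passing from parameters to means requires a covariance bound. SDSW impose one as well.

**Assumption 3.** For every $h\in[-H,H]^q$, the density on $[-1,1]^q$ proportional to $\exp(h^\top y+y^\top\Theta^\star_{yy}y)$ has covariance at most $C_\star I$.

**Theorem 2 (Outcomes).** *Suppose Assumptions 1–3 hold and $\Gamma$ contains no segment. For every unit $i$,*

$$\mathbb E\sup_{\tilde a}\mathrm{MSE}\big(\widehat\mu^{(i)}(\tilde a),\mu^{(i)}(\tilde a)\big)\le C(1+C_\star^2)\,k/q\qquad\text{when }n\ge(2p)^c.$$

### 4.3 Impossibility in the presence of a segment

**Theorem 3 (Lower bound).** *Suppose $\Gamma$ contains a segment and $p_a\ge q\ge k$. There is $c>0$ such that, for every estimator, each of the following events has probability at least $3/8$ under some model satisfying Assumptions 1–3 with $C_\star=2$.*

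*(a) $\|\widehat\Theta_{ya}-\Theta^\star_{ya}\|_\infty\ge\varepsilon$, whenever $\varepsilon\le c$ and $n\le\frac18e^{cq/\varepsilon}$.*

*(b) $\sup_{\tilde a}\mathrm{MSE}(\widehat\mu^{(1)}(\tilde a),\mu^{(1)}(\tilde a))\ge c$, whenever $n\le\frac18e^{cq}$.*

*This remains true when $\phi$ and $B$ are known.*

Together, Theorems 1 and 3 show that **the treatment effect has polynomial sample complexity if and only if $\Gamma$ contains no segment.**

**Comparison with SDSW.** Corollary 1(a) in their arXiv version states that, for fields spanned by known vectors and fixed $p$, $O(\varepsilon^{-6})$ units give $\Theta^\star$ to accuracy $\varepsilon$. The two models in Appendix D belong to their joint exponential family, and their fields are multiples of one known vector. They satisfy their boundedness assumption. At fixed $p$ they also satisfy their eigenvalue assumption uniformly in $\varepsilon$, because the densities are bounded below. Hence Theorem 3(a) contradicts that corollary.

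The gap is in their Appendix B. There the covering number of $\Lambda_\theta^n$ at radius $\varepsilon''$, in the summed $\ell_1$ distance, is equated with $\mathcal C(\Lambda_\theta,\varepsilon'')^n$. A product of $\varepsilon''$-covers is in general only an $n\varepsilon''$-cover. Our proofs use no result of SDSW.

### 4.4 When higher cumulants determine the covariance

**Theorem 4 (Cumulants).** *Let $\Sigma\subset\mathbb R^d\times\mathbb R^e$ be semialgebraic, with fibers $\Sigma_s=\{\xi:(\xi,s)\in\Sigma\}$. The following are equivalent.*

*(a) No fiber contains a segment.*

*(b) There is $K\ge3$ with this property. For every $s$, if bounded random vectors $(\xi,\zeta)$ and $(\xi',\zeta')$ in $\Sigma_s\times\mathbb R$ have the same joint cumulants of orders $3,\dots,K$, then*

$$\mathrm{Cov}(\xi)=\mathrm{Cov}(\xi')\qquad\text{and}\qquad\mathrm{Cov}(\xi,\zeta)=\mathrm{Cov}(\xi',\zeta').$$

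The unconstrained variable $\zeta$ is what permits arbitrary treatment fields.

The theorem also applies to deconvolution. Suppose we observe $\xi+N(0,V)$, where $\xi\in\Gamma$ is independent of the noise. The noise changes only the second cumulant. So a fixed number of moments identifies $V$, for every law of $\xi$, exactly when $\Gamma$ contains no segment.

## 5 Possible extensions

One might hope for a universal exponent in Theorem 1, or for a version covering smooth sets. Neither exists.

**Proposition 1 (The exponent depends on the set).** *Fix $p$ and $p_a\ge q\ge2$, let $\alpha\ge3$, and let $j\ge2$. For $\Gamma=\{(z,z^j):|z|\le1\}$, estimating $\Theta^\star_{ya}$ to accuracy $\varepsilon$ with probability $2/3$ needs $\Omega(\varepsilon^{-j/2})$ units. For the segment-free smooth curve $\{(z,e^{-1/z^2}):|z|\le1\}$, no polynomial in $1/\varepsilon$ suffices.*

One might also hope that segments affect only the directions they span. For cumulants this is false.

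**Proposition 2 (Segments affect other directions).** *Let $\Gamma=\{(t,u_1,u_2)\in[-1,1]^3:u_1=t^2\text{ or }u_2=t^2\}$. The coordinate $t$ is constant on every segment in $\Gamma$. Yet for every $K$, two bounded random vectors in $\Gamma\times\mathbb R$ share their cumulants of orders $3,\dots,K$ and have different values of $\mathrm{Cov}(t,\zeta)$.*

## 6 Proof sketch for Theorem 1

**From densities to cumulants.** For a mixture $f$ of the densities (1), Tweedie's formula (see Efron, 2011) gives

$$\nabla^2\log f(x)=2\Theta+\mathrm{Cov}(\theta\mid x),\qquad\nabla^j\log f(x)=\mathrm{cum}_j(\theta\mid x)\quad(j\ge3).\tag{4}$$

The data therefore reveal the higher posterior cumulants, while $\Theta$ is entangled with the posterior covariance. Theorem 4 separates the two. Each entry of $\Theta$ involves only $2k+2$ directions, which keeps the dependence on $p$ polynomial.

**From cumulants to geometry.** Suppose two laws on $\Gamma$ have different covariances and many equal higher cumulants. Each polynomial vanishing on their supports then gives a differential equation for the laws. Commutators of these equations confine the normal vectors of the support to a proper algebraic cone. A manifold with so few normal directions must contain a segment.

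## 7 Discussion

The result is statistical. Step 1 is not computationally efficient, and the exponent $c$ is not explicit, because it comes from Hilbert's basis theorem and the Łojasiewicz inequality. Finding an efficient estimator and computing the optimal exponent of a given $\Gamma$ remain open.

We differentiate in $x$, so the proof does not cover discrete variables. The hard instance has dense rows, as Assumption 1 permits, and we prove no lower bound for $\ell_0$-sparse matrices.

## Appendix A. Proof of Theorem 4: Cumulants

Write $I(S)$ for the ideal of real polynomials vanishing on $S$, and $Z(I)$ for the real zero set of $I$. We use three facts from Bochnak, Coste and Roy (1998, Chapters 2 and 3).

- **(F1)** Projections of semialgebraic sets are semialgebraic. A semialgebraic set is a finite union of smooth submanifolds, and its dimension equals that of its Zariski closure.
- **(F2)** A proper algebraic subset of an irreducible algebraic set $V$ has smaller dimension. Outside one such subset, the gradients of the members of $I(V)$ span a space of dimension $\operatorname{codim}V$.
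- **(F3)** If $g,h$ are continuous semialgebraic functions on a compact semialgebraic set and $h=0$ implies $g=0$, then $|g|^N\le A|h|$ for some $N$ and $A$.

**Proof that (b) implies (a).** Gauss–Hermite quadrature gives a finitely supported variable with the first $K$ moments of $N(0,1)$. Rescale it onto the segment and take $\zeta=0$. Its cumulants of orders $3,\dots,K$ vanish, as do those of a point mass, but the covariances differ.

For the converse we use variables $(u,s)$ with $u\in\mathbb R^r$ and $r\ge1$. Fix a diagonal matrix $J$ with diagonal entries $\pm1$, and put $T=\exp(\frac12\sum_jJ_{jj}\partial_{u_j}^2)$, acting on polynomials. Write $\mu(F)=\int F\,d\mu$.

Let $\mu,\nu$ be probability measures with bounded support. We define two types of *pairs of order $K$*.

- **Type I:** $\nu(F)=\mu(TF)$ whenever $\deg F\le K$.
- **Type II:** $r=1$, $\nu(F)=\mu(F)$ whenever $\deg F\le K$, and $\mu(\partial_uF)=0$ whenever $\deg F<K$ and $F$ vanishes $(\mu+\nu)$-almost everywhere.

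A pair of order $K$ is also a pair of every smaller order.

**Lemma 1 (No pairs of large order).** *If a semialgebraic set of points $(u,s)$ has no segment in any fiber over $s$, then for large $K$ it carries no pair of order $K$ of either type.*

**Proof that (a) implies (b).** For $1\le r\le d$, consider the set of $(u;u',s,m,m',A)$ such that $u\in\mathbb R^r$, $u'\in\mathbb R^{d-r}$, $A\in GL_d(\mathbb R)$, and

$$A^{-1}(u,u')\in(\Sigma_s-m)\cup(\Sigma_s-m').$$

This set is semialgebraic. Its fibers in $u$ contain no segment, since a segment in a union of two semialgebraic sets has a subsegment in one of them. Choose $K\ge3$ for which Lemma 1 applies to all of the finitely many $r$ and $J$.

Let the two random vectors have equal cumulants of orders $3,\dots,K$. Center $\zeta$ and $\zeta'$, and let $m,m'$ be the means of $\xi,\xi'$. For $A$ to be chosen, put

$$X=(A(\xi-m),s,m,m',A),\qquad X'=(A(\xi'-m'),s,m,m',A).$$

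Let $\mu,\nu$ be their laws. Both are carried by the set above.

Suppose $\mathrm{Cov}(\xi')\ne\mathrm{Cov}(\xi)$. Choose $A$ so that $A(\mathrm{Cov}\,\xi'-\mathrm{Cov}\,\xi)A^\top=J\oplus0$. Then

$$\mathbb Ee^{w^\top X'}=e^{w_u^\top Jw_u/2}\,\mathbb Ee^{w^\top X}+O(\|w\|^{K+1}).$$

Comparing coefficients shows that $(\mu,\nu)$ is a type I pair, a contradiction. Hence the covariances agree, and $\mu(F)=\nu(F)$ for $\deg F\le K$, for every $A$.

Suppose next that $\mathrm{Cov}(\xi',\zeta')-\mathrm{Cov}(\xi,\zeta)$ is nonzero. Choose $A$ mapping it to $e_1$, and take $r=1$. Up to order $K$, the joint generating functions of $(X',\zeta')$ and $(X,\zeta)$, in variables $(w,\tau)$, differ by a factor $\exp(\tau w_1+b\tau^2)$ for some $b$. Differentiating at $\tau=0$ gives

$$\mathbb E[\zeta'F(X')]=\mathbb E[\zeta F(X)]+\mathbb E[\partial_uF(X)]\qquad(\deg F<K).$$

So $(\mu,\nu)$ is a type II pair, again a contradiction. ∎

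### A.1 Proof of Lemma 1: No pairs of large order

If a nonzero polynomial $Q(u,s)$ has degree $m$ in $u$, let $Q^{\rm top}$ be its part that is homogeneous of degree $m$ in $u$.

**Lemma 2 (A closure property forces a segment).** *Let $S$ be a nonempty semialgebraic set of points $(u,s)$, and let $I=I(S)$. Suppose that*

$$Q^{\rm top}\big(J\nabla_uP,\,s\big)\in I\qquad\text{for all }P,Q\in I,\ Q\ne0.\tag{5}$$

*Then some fiber $S_s$ contains a segment.*

Fix a type, and suppose that pairs of every order exist. Let $I_K$ be the ideal of polynomials that vanish $(\mu+\nu)$-almost everywhere for every pair of order $K$. These ideals increase with $K$. By Hilbert's basis theorem, they equal one finitely generated ideal $I$ for all large $K$.

Let $S$ be the intersection of $Z(I)$ with the given set. All pairs of large order are carried by $S$. Hence $S\ne\emptyset$ and $I(S)=I$. By Lemma 2, it suffices to verify (5). Fix $P,Q\in I$ with $m=\deg_uQ$, and take any pair whose order is large compared with their degrees.

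**Type I.** The commutator argument below is modeled on the involutivity of characteristic varieties (Gabber, 1981), although it does not use that theorem.

Put $\widehat Q=Q(u+J\partial_u,s)$. Since $T(u_jF)=(u_j+J_{jj}\partial_{u_j})TF$, we have $T(QF)=\widehat Q\,TF$. The map $T$ is invertible and preserves degrees. Therefore

$$\mu(\widehat QF)=\nu(Q\,T^{-1}F)=0\qquad\text{whenever }\deg Q+\deg F\le K.\tag{6}$$

The operator $\widehat Q$ has order $m$ and principal part $Q^{\rm top}(J\partial_u,s)$. So its $m$-fold commutator with multiplication by $P$ is multiplication by $m!\,R$, where $R=Q^{\rm top}(J\nabla_uP,s)$. Applying this commutator to $R$ gives

$$m!\,R^2=\sum_{j=0}^m(-1)^j\binom mj P^j\,\widehat Q\big(P^{m-j}R\big).$$

Integrate against $\mu$. The terms with $j\ge1$ vanish because $P\in I$, and the term with $j=0$ vanishes by (6). Thus $\mu(R^2)=0$.

Exchanging $\mu$ and $\nu$ replaces $J$ by $-J$ and $R$ by $\pm R$, so $\nu(R^2)=0$ too. Hence $R\in I$.

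**Type II.** Taking $F=P\,\partial_uP$ gives $\mu((\partial_uP)^2)=0$. Equality of moments gives the same for $\nu$. So $I$ is closed under $\partial_u$. With $J=1$, it follows that

$$Q^{\rm top}(\partial_uP,s)=(\partial_uP)^m\,\partial_u^mQ/m!\in I.\qquad∎$$

### A.2 Proof of Lemma 2: A closure property forces a segment

We use a real form of the classical fact that the fibers of a degenerate Gauss map are linear (see Gelfand, Kapranov and Zelevinsky, 1994, Chapter 1). It is proved at the end of this subsection.

**Lemma 3 (Few normals).** *If the normal vectors of a nonempty smooth submanifold $M\subset\mathbb R^r$ all lie in a set with empty interior, then $M$ contains a segment.*

Let $V_1,\dots,V_N$ be the irreducible components of $Z(I)$, and let $\mathfrak p_i=I(V_i)\cap\mathbb R[s]$. These ideals are prime. Number the components so that $\mathfrak p=\mathfrak p_1$ is minimal among them under inclusion. Write $\mathfrak p[u]$ for the polynomials in $u$ with coefficients in $\mathfrak p$.

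**An equation for the normals.** We find a polynomial $E(n,s)$ in $n\in\mathbb R^r$, having a coefficient $b(s)\notin\mathfrak p$, such that

$$E\big(\nabla_uP(u,s),s\big)=0\qquad\text{for all }P\in I,\ (u,s)\in V_1.\tag{7}$$

If $I\subset\mathfrak p[u]$, then $\nabla_uP$ vanishes on $V_1$ for every $P\in I$, and $E=n_1$ works.

Otherwise take a member of $I\setminus\mathfrak p[u]$. Delete its monomials in $u$ whose coefficients lie in $\mathfrak p$, and call the result $Q_0$. By minimality and primality, some $g\in\mathbb R[s]\setminus\mathfrak p$ belongs to every $\mathfrak p_i\ne\mathfrak p$. Then $g\mathfrak p\subset I$, so $Q=gQ_0$ lies in $I$. All its nonzero coefficients lie outside $\mathfrak p$. By (5), $E(n,s)=Q^{\rm top}(Jn,s)$ works.

**A smooth piece of a fiber.** The set $S\cap V_1$ is Zariski dense in $V_1$. Remove from it the other components, the zeros of $b$, and the exceptional subset in (F2). Each of these meets $V_1$ in a proper algebraic subset. By (F1) and (F2), the remainder contains a smooth manifold $W$ with $\dim W=\dim V_1$.

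At a point of $W$, the gradients of $I$ and of $I(V_1)$ span the same space. To see this, multiply a member of $I(V_1)$ by a polynomial that vanishes on the other components but not at that point. By (F2), this span is the full normal space of $W$.

Shrink $W$ so that its projection to $s$ has constant rank. A nonempty fiber $M\subset S_{s_0}$ of this projection is then a smooth manifold with

$$T_uM=\{\dot u:\nabla_uP(u,s_0)^\top\dot u=0\text{ for all }P\in I\}.$$

So every normal vector of $M$ has the form $\nabla_uP(u,s_0)$ with $P\in I$. By (7), it is a zero of $E(\cdot,s_0)$. This polynomial is nonzero because $b(s_0)\ne0$. Lemma 3 completes the proof. ∎

**Proof of Lemma 3.** The normal bundle $\mathcal N=\{(u,n):u\in M,\ n\perp T_uM\}$ has dimension $r$. The map $(u,n)\mapsto n$ has maximal rank $\rho<r$, since its image has empty interior.

Near a point of maximal rank, the image is a $\rho$-dimensional manifold $N$. The fiber over $n_0\in N$ is $F\times\{n_0\}$, where $F\subset M$ is connected of dimension $r-\rho\ge1$.

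The form $\sum_jn_j\,du_j$ vanishes on $\mathcal N$, and hence so does $\sum_jdn_j\wedge du_j$. Evaluate the latter on a vector $(\dot u,0)$ tangent to the fiber and an arbitrary tangent vector $(u',n')$. This gives $\dot u\perp n'$ for all $n'\in T_{n_0}N$.

So every tangent space of $F$ equals the fixed $(r-\rho)$-dimensional space $(T_{n_0}N)^\perp$. Thus $F$ is open in an affine subspace of positive dimension. ∎

## Appendix B. Proof of Theorem 1, Part I: Recovering the shared rows

**Lemma 4 (Single-site bounds).** *Let $x\sim f_{\theta,\Theta}$ satisfy Assumption 1. Put $\rho_t=x_t-\mathbb E[x_t\mid x_{-t}]$ and $\lambda=e^{-2H}/3$.*

*(a) The conditional density of $x_t$ given $x_{-t}$ lies in $[e^{-2H}/2,\,e^{2H}/2]$, and its variance is at least $\lambda$.*

*(b) $\mathbb E[\rho_Y\rho_Y^\top\mid v,a]\preceq(1+2\beta)I$.*

*(c) $\mathrm{Var}(b^\top y\mid v,a)\ge\lambda^2\|b\|_2^2/(1+2\beta)$ for all $b\in\mathbb R^q$.*

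**Lemma 5 (Stability).** *Suppose $\Gamma$ contains no segment. There are $K\ge3$ and $\gamma,c>0$ with the following property. Let $A,A'\in\mathbb R^{2k\times k}$ have singular values in $[\sqrt\kappa,1]$. Let $(\xi,\zeta)\in A\Gamma\times[-\alpha,\alpha]$ and $(\xi',\zeta')\in A'\Gamma\times[-\alpha,\alpha]$ be random vectors whose joint cumulants of orders $3,\dots,K$ differ by at most $\eta$. Then*

$$\|\mathrm{Cov}(\xi,\zeta)-\mathrm{Cov}(\xi',\zeta')\|_2\le c\,\eta^\gamma.$$

**Lemma 6 (Separation).** *Suppose $\Gamma$ contains no segment. There are $\gamma',c>0$ such that*

$$|\Theta_{ts}-\Theta'_{ts}|\le c\sqrt q\,\Delta(\omega,\omega')^{\gamma'}\qquad\text{for all }\omega,\omega'\in\Omega,\ t\in Y,\ s\in[p].$$

We first deduce Theorem 1(a). A volume bound gives $\log|\Omega_0|\le Cp^2\log(2np)$.

Let $\omega_0\in\Omega_0$ be closest to the true triple. Replace the true triple by $\omega_0$, keeping the joint law of $\theta_v$, $\theta_a$ and the point of $\Gamma$. This changes the exponent in (1) by at most $C/n$. So the true marginal density is within $C/n$ of $\mathcal F_{\omega_0}$ in total variation.

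By Hoeffding's inequality and a union bound over the tests, with probability at least $1-\delta$,

$$\mathcal L(\widehat\omega)\le\mathcal L(\omega_0)\le\eta_n:=C\sqrt{\frac{p^2\log(2np)+\log(2/\delta)}n}.$$

Then (3) gives $\Delta(\widehat\omega,\omega_0)\le2\eta_n$. Lemma 6 yields

$$\max_{t\in Y}\|\widehat\Theta_t-\Theta^\star_t\|_1\le c\,p^{3/2}\eta_n^{\gamma'}+1/n.$$

This is at most $\varepsilon$ under the stated condition on $n$. ∎

### B.1 Proof of Lemma 4: Single-site bounds

The exponent of the conditional density is at most $H$ in absolute value. The density is therefore between $e^{-2H}$ and $e^{2H}$ times the uniform density, whose variance is $1/3$. This gives (a).

For (b) we use conditional centering, as in Chatterjee (2007). All expectations are conditional on $(v,a)$. For distinct $s,t\in Y$, let $\rho_t^0$ be $\rho_t$ with $x_s$ replaced by $0$.

The derivative of a conditional mean in its linear parameter is a variance, which is at most $1$. So $|\rho_t-\rho_t^0|\le2|\Theta_{ts}|$. Also $\mathbb E[\rho_s\rho_t^0]=0$ and $\mathbb E\rho_s^2\le1$. Hence $|\mathbb E\rho_s\rho_t|\le2|\Theta_{ts}|$, and bounding row sums gives (b).

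Finally, $\mathbb E[x_s\rho_t]$ is zero for $s\ne t$ and at least $\lambda$ for $s=t$. Thus $\mathrm{Cov}(b^\top y,b^\top\rho_Y)\ge\lambda\|b\|_2^2$. Cauchy–Schwarz and (b) give (c). ∎

### B.2 Proof of Lemma 5: Stability

The sets $A\Gamma\cup A'\Gamma$ form a semialgebraic family without segments. Take $K$ from Theorem 4.

By Carathéodory's theorem, each law can be replaced by one with the same moments up to order $K$ and a number of atoms bounded in terms of $K$ and $k$. The matrices, atoms and weights then range over a compact semialgebraic set.

On this set, the covariance discrepancy and the largest cumulant discrepancy are continuous semialgebraic functions. By Theorem 4, the first vanishes wherever the second does. Now apply (F3). ∎

### B.3 Proof of Lemma 6: Separation

Let $f\in\mathcal F_\omega$ and $f'\in\mathcal F_{\omega'}$ be within $\eta>0$ in total variation. We may assume that $\eta$ is below a constant, since $|\Theta_{ts}-\Theta'_{ts}|\le2\beta$.

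We can write $f(x)=e^{x^\top\Theta x}\int e^{\theta^\top x}\,m(d\theta)$ for a finite positive measure $m$. This formula extends $f$ to $\mathbb R^p$. It also gives (4), where the posterior is the probability measure proportional to $e^{\theta^\top x}m(d\theta)$. The same holds for $f'$. Put $h=\log f-\log f'$.

**Reduction to $2k+2$ directions.** Let the nonzero columns of $U\in\mathbb R^{q\times2k}$ be an orthonormal basis for the span of the columns of $B$ and $B'$.

Put $L=2k+2$. Let $W\in\mathbb R^{p\times L}$ have as columns those of $U/\sqrt q$, padded with zeros outside $Y$, followed by $e_s$ and $e_t$. Every column has $\ell_1$ norm at most $1$, so $\|W^\top\theta\|_\infty\le\alpha$.

Take $K$ from Lemma 5. By (4), the derivatives of order $K+1$ of $z\mapsto h(x+Wz)$ are bounded by $c$, for every $x$ and $z$.

**A good base point.** Let $G=\{0,\dots,K\}^L$, $r=\eta^{1/(K+1)}$ and $M=16e^H|G|$. For small $\eta$ we have $M\eta\le1$ and $rKL\le1$. On the set

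$$\mathcal B=\{x\in[-1,1]^p:|h(x)|>M\eta\},$$

we have $|f-f'|\ge fM\eta/2$. Hence $\int_{\mathcal B}f\le4/M$.

Draw $x\sim f$ and fix $z\in G$. The shift $rWz$ has $\ell_1$ norm at most $rKL$. By Lemma 4(a), the point $x+rWz$ leaves the cube with probability at most $e^{2H}rKL$. Since $\|\nabla\log f\|_\infty\le H$ on the cube, it falls in $\mathcal B$ with probability at most $4e^H/M$.

For small $\eta$, a union bound therefore gives a point $x$ with

$$|h(x+rWz)|\le M\eta\qquad\text{for all }z\in G.$$

**Interpolation.** On $G$, the function $z\mapsto h(x+rWz)$ is within $cr^{K+1}=c\eta$ of its Taylor polynomial of degree $K$. So that polynomial is at most $c\eta$ in absolute value on $G$.

A polynomial of degree at most $K$ is determined by its values on $G$. Its coefficients are therefore at most $c\eta$ in absolute value. It follows that all derivatives of order at most $K$ of $z\mapsto h(x+Wz)$ at $0$ are bounded by $c\eta r^{-K}=cr$.

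**Conclusion.** Under the posterior of $f$ at $x$, put $\xi=U^\top(\theta_y-\phi)/\sqrt q$ and $\zeta=\theta_s$. Define $(\xi',\zeta')$ from $f'$ in the same way.

Then $\xi\in A\Gamma$ with $A=U^\top B/\sqrt q$, and $A^\top A=B^\top B/q$ lies between $\kappa I$ and $I$. The same holds for $\xi'$. Cumulants of order at least two are unaffected by shifts. So by (4), the cumulants of orders $3,\dots,K$ of the two vectors differ by at most $cr$, and Lemma 5 applies.

Since $\theta_y=\phi+\sqrt q\,U\xi$, the first identity in (4) reads

$$\partial_s\partial_th(x)=2(\Theta_{ts}-\Theta'_{ts})+\sqrt q\,U_t\big(\mathrm{Cov}(\xi,\zeta)-\mathrm{Cov}(\xi',\zeta')\big).$$

As $\|U_t\|_2\le1$, we obtain $|\Theta_{ts}-\Theta'_{ts}|\le cr+c\sqrt q\,r^\gamma$. Let $\eta$ decrease to $\Delta(\omega,\omega')$. ∎

## Appendix C. Proofs of Theorem 1, Part II, and Theorem 2: Unit-level estimates

Fix $i$ and write $\vartheta=\theta_y^{(i)}$. Let $\varepsilon_1=\max_{t\in Y}\|\widehat\Theta_t-\Theta_t^\star\|_1$ for the estimate computed without unit $i$. Always $\varepsilon_1\le2\beta$. By Part I, we can choose $c$ so that $n\ge(2p)^c$ implies

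$$\mathbb E\varepsilon_1\le p^{-4},\qquad\mathbb E\varepsilon_1^2\le2\beta p^{-4},\qquad n-1\ge p^{10}.$$

**The estimated span.** Put $D_t=\partial_t+2(\Theta^\star x)_t$. Integrating by parts twice gives

$$\mathbb E[D_sD_tg\mid\theta]=\theta_s\theta_t\,\mathbb E[g\mid\theta].$$

Lemma 4(a) and a union bound give $\mathbb E[g\mid\theta]\ge1/2$. So the matrix $M=(\mathbb E\,D_sD_tg)_{s,t\in Y}$ has rank at most $k+1$ and satisfies $M\succeq\frac12\mathbb E[\theta_y\theta_y^\top]$.

We have $|D_sD_tg|\le Cq^2$ and $|\widehat D_s\widehat D_tg-D_sD_tg|\le Cq\varepsilon_1$. Therefore

$$\mathbb E\|\widehat M-M\|_{\rm op}\le Cq^3/\sqrt{n-1}+Cq^2\,\mathbb E\varepsilon_1\le C/q^2.$$

Weyl's inequality gives $\|\Pi^\perp M\Pi^\perp\|_{\rm op}\le2\|\widehat M-M\|_{\rm op}$. Since $\Pi$ is independent of unit $i$,

$$q\,\mathbb E\|\Pi^\perp\vartheta\|_2^2\le2q\,\mathbb E\operatorname{tr}(\Pi^\perp M)\le4q^2\,\mathbb E\|\widehat M-M\|_{\rm op}\le C.\tag{8}$$

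**The unit-level field.** Put $\widehat\vartheta=\widehat\theta_y^{(i)}$, $w=\widehat\vartheta-\vartheta$ and $\widehat\rho=-\nabla\ell(\vartheta)$. The entry $\widehat\rho_t$ is the residual $\rho_t$ of Lemma 4, computed with $\widehat\Theta$ in place of $\Theta^\star$. Hence $|\widehat\rho_t|\le2$ and $|\widehat\rho_t-\rho_t|\le2\varepsilon_1$. Lemma 4(b) gives

$$\mathbb E\|\Pi\widehat\rho\|_2^2\le2(k+1)(1+2\beta)+8q\,\mathbb E\varepsilon_1^2\le Ck.\tag{9}$$

By Lemma 4(a), $\ell$ is $\lambda$-strongly convex on $[-\alpha,\alpha]^q$. Optimality of $\widehat\vartheta$ therefore gives

$$\tfrac\lambda2\|w\|_2^2+q\|\Pi^\perp\widehat\vartheta\|_2^2\le\widehat\rho^\top w+q\|\Pi^\perp\vartheta\|_2^2.$$

Moreover,

$$\begin{aligned}\widehat\rho^\top w&\le\|\Pi\widehat\rho\|_2\|w\|_2+2\sqrt q\,\big(\|\Pi^\perp\widehat\vartheta\|_2+\|\Pi^\perp\vartheta\|_2\big)\\&\le\lambda^{-1}\|\Pi\widehat\rho\|_2^2+\tfrac\lambda4\|w\|_2^2+2+q\|\Pi^\perp\widehat\vartheta\|_2^2+q\|\Pi^\perp\vartheta\|_2^2.\end{aligned}$$

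Combining these with (8) and (9) gives $\mathbb E\|w\|_2^2\le Ck$. This proves Theorem 1(b).

**The counterfactual means.** In (2), first move $\vartheta$ linearly to $\widehat\vartheta$. The linear coefficient stays in $[-H,H]^q$, and the Jacobian of the mean is the covariance. By Assumption 3, the mean moves by at most $C_\star\|w\|_2$.

Next move $\Theta^\star$ linearly to $\widehat\Theta$. The exponent changes by a function bounded by $2q\varepsilon_1$. The derivative of each coordinate of the mean is a covariance with that function, so each coordinate moves by at most $2q\varepsilon_1$.

Thus, for every $\tilde a$, the mean squared error is at most $2C_\star^2\|w\|_2^2/q+8q^2\varepsilon_1^2$. Taking expectations proves Theorem 2. ∎

## Appendix D. Proof of Theorem 3: Lower bound

The construction truncates the classical Hubbard–Stratonovich identity.

**Two models.** Let $\psi_0+[-1,1]w\subset\Gamma$ with $w\ne0$. Let the rows of $B$ cycle through the standard basis of $\mathbb R^k$, and put $\phi=-B\psi_0$. These satisfy Assumption 2, since $\lfloor q/k\rfloor\ge q/(2k)$.

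Put $b=Bw$. Then $\|b\|_\infty\le\alpha/2$ and $\|b\|_2^2\ge q\|w\|_2^2/(2k)$. Let $d\in\mathbb R^p$ equal $b$ on the outcomes, $b$ on the first $q$ treatments, and zero elsewhere. Take

$$0<\sigma^2\le c_0/q,\qquad c_0=\min\{1/(2\alpha),\ 2/\alpha^2,\ 4\beta/\alpha^2\}.$$

- **Model 0:** $(z,x)$ has density proportional to $\exp(z\,d^\top x-z^2/(2\sigma^2))$ on $[-1,1]^{p+1}$. Thus $\Theta^\star=0$ and $\theta=zd$.
- **Model 1:** $\Theta^\star=\sigma^2dd^\top/2$ and $\theta=0$.

Both satisfy Assumptions 1 and 2. Model 0 satisfies Assumption 3 because its outcomes are conditionally independent.

To verify Assumption 3 in Model 1, write the density in that assumption as the $y$-marginal of

$$\exp\big(h^\top y+Z\,b^\top y-Z^2/(2\sigma^2)\big),\qquad Z\in\mathbb R.$$

The log-density of $Z$ has second derivative at most $\|b\|_2^2-\sigma^{-2}\le-1/(2\sigma^2)$. The Brascamp–Lieb inequality then gives $\mathrm{Var}\,Z\le2\sigma^2$. Given $Z$, the outcomes are independent, and $\mathbb E[u^\top y\mid Z]$ is $\|b\|_2$-Lipschitz in $Z$ for unit vectors $u$. Hence $\mathrm{Var}(u^\top y)\le1+2\sigma^2\|b\|_2^2\le2$.

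**The models are close.** Completing the square shows that their marginal densities satisfy

$$f_0(x)\propto f_1(x)\,\mathbb P\big(|N(\sigma^2d^\top x,\sigma^2)|\le1\big).$$

Since $|\sigma^2d^\top x|\le1/2$, the last factor lies in $[1-2e^{-1/(8\sigma^2)},1]$. So the total variation distance between $f_0$ and $f_1$ is at most $2e^{-1/(8\sigma^2)}$.

If $n\le\frac18e^{1/(8\sigma^2)}$, the laws of the samples are within $1/4$. Every test then errs with probability at least $3/8$ under one of the models.

**Part (a).** The blocks $\Theta^\star_{ya}$ differ in the norm $\|\cdot\|_\infty$ by

$$\sigma^2\|b\|_\infty\|b\|_1/2\ \ge\ \sigma^2\|b\|_2^2/2\ \ge\ \sigma^2q\|w\|_2^2/(4k).$$

Choose $\sigma^2=8k\varepsilon/(q\|w\|_2^2)$, which is allowed for small $\varepsilon$. An estimate with error below $\varepsilon$ would identify the model.

**Part (b).** Choose $\sigma^2=c_0/q$ and $a_+=\operatorname{sign}(d_a)$. Put $\tau=\mu^{(1)}(a_+)-\mu^{(1)}(0)$. In Model 0, $\tau=0$.

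In Model 1, $\tau$ is deterministic. For $t\in[0,1]$, Lemma 4(c) gives

$$\frac d{dt}\,b^\top\mu^{(1)}(ta_+)=\sigma^2\|b\|_1\,\mathrm{Var}(b^\top y\mid v,\ a=ta_+)\ge c\,\sigma^2\|b\|_1\|b\|_2^2.$$

Since $\|b\|_1\ge2\|b\|_2^2/\alpha$, it follows that $\|\tau\|_2\ge c\sigma^2\|b\|_2^3\ge c'\sqrt q$ for a constant $c'>0$. An estimate whose mean squared error is below $c'^2/16$ at both $a_+$ and $0$ would identify the model. ∎

## Appendix E. Proofs for Section 5

**Proof of Proposition 1.** Construct the two models of Appendix D for the segment $[-1,1]\times\{0\}$. Model 1 uses only the point $(0,0)$, which lies on the curve.

In Model 0, keep the law of $z$ and replace the feature vector $(z,0)$ by $(z,z^j)$. At fixed $p$, the density of $z$ is at most a constant times that of $N(0,\sigma^2)$ for small $\sigma$. So the law of $x$ moves by $O(\mathbb E|z|^j)=O(\sigma^j)$ in total variation.

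The two models are thus within $O(\sigma^j)$, while their blocks $\Theta^\star_{ya}$ differ by $\Omega(\sigma^2)$. The two-point argument gives the first claim. The second follows in the same way, since $e^{-1/z^2}=O(|z|^j)$ for every $j$. ∎

**Proof of Proposition 2.** The set is a union of two parabolic cylinders, and $t$ is constant on every segment in either one.

Let $Z\sim N(0,h^2)$. Define power series in $(x_0,x_1,x_2,\tau)$ by

$$L=e^{h^2(x_1^2+\tau^2)/2}\,\mathbb E\exp\big(Zx_0+(Z+h^3\tau)^2x_1+Z^2x_2\big),\qquad L'=e^{h^3\tau x_0+h^2(x_2^2-x_1^2)/2}\,L.$$

They satisfy $\partial_{x_2}L=\partial_{x_0}^2L$ and $\partial_{x_1}L'=\partial_{x_0}^2L'$.

As $h\to0$, the series $L(x_0/h,x_1/h,0,\tau/h)$ converges coefficientwise to the standard Gaussian generating function on $\mathbb R^3$. No nonzero nonnegative polynomial has Gaussian mean zero. So the Gaussian moments up to order $2K$ lie in the interior of the convex hull of the moment vectors of finitely many points.

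For small $h$, there is therefore a random vector $(t,u_1,\zeta)$, bounded by $O(h)$, whose generating function agrees with $L|_{x_2=0}$ up to order $2K$. Set $u_2=t^2$. By the first differential identity, the generating function of $(t,u_1,u_2,\zeta)$ agrees with $L$ up to order $K$.

The same argument realizes $L'$ by a vector with $u_1=t^2$. Since $\log L'-\log L$ is quadratic, the cumulants of orders $3,\dots,K$ agree. The two values of $\mathrm{Cov}(t,\zeta)$ differ by $h^3$. ∎
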